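# Strict complementarity and the jamming of exact line search in interior-point methods with a steep twice parameterized kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouhenache, Chikouche, Touil and Fathi-Hafshejani proposed an interior-point method for convex quadratic programming (CQP) whose kernel function has two parameters $p,q\ge 1$. Their iteration bound contains the factor $p+q$ and is the same for linear and quadratic programs. We show that the two classes behave differently when $p+q$ is large and the step size in $[0,1]$ is chosen by exact line search. If a strictly complementary solution exists, as it does in linear programming, every sufficiently late barrier update needs at most two inner iterations. In contrast, on an explicit separable CQP problem, started on the central path with specified large-update parameters, every update needs $\Theta(p+q)$ inner iterations. More generally, take any CQP problem in at least three variables with a degenerate and a nondegenerate index. Then the worst-case cost of a late update is $\Theta(p+q)$ for sufficiently small update parameters. The same holds for a range of large updates if the primal-dual solution is unique.

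*Keywords*: Convex quadratic programming, kernel function, interior-point methods, exact line search, strict complementarity.
*AMS Subject Classification 2010*: 90C20, 90C51, 90C60.

## 1 Introduction

We consider the CQP problem

$$\min\left\{c^Tx+\tfrac12x^TQx\,:\,Ax=b,\ x\ge0\right\}\tag{P}$$

together with its dual

$$\max\left\{b^Ty-\tfrac12x^TQx\,:\,A^Ty-Qx+s=c,\ s\ge0\right\}.\tag{D}$$

Here $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m\ge0$. We always assume that a primal-dual feasible point with $x>0$, $s>0$ exists. Linear programming (LP) is the case $Q=0$.

Interior-point methods (IPMs) based on kernel functions (KFs) were developed for LP by Peng et al. [11] and Bai et al. [3]. They were carried over to CQP in [4, 6, 14], and hyperbolic barrier terms were introduced in [13]. Bouhenache et al. [5] then proposed a hyperbolic KF with two parameters $p,q\ge1$. For large updates, they obtained the bound

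$$O\left((p+q)\left(2+\tfrac1q\log n\right)^2\sqrt n\,\log\frac n\varepsilon\right).$$

These analyses follow the LP proofs closely. The primal and dual directions are no longer orthogonal, but their inner product has the favorable sign, so the bounds do not change. The factor $p+q$ comes from a conservative default step size. This suggests a question: *if every step is the best possible one for the proximity function, does the factor $p+q$ remain, and is the answer the same for LP and CQP?*

Our goal is to answer this question. In LP the factor becomes an additive term. In CQP it can multiply the number of barrier updates, and the cause is the loss of orthogonality on indices where strict complementarity fails. Table 1 summarizes the results.

**Table 1:** Inner iterations under exact line search on $[0,1]$, for sufficiently large $k=p+q$. Here $J$ is the number of barrier updates, $\theta$ the update parameter and $\tau\ge1$ the threshold.

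| Problems | Further assumptions | Number of inner iterations | Ref. |
|---|---|---|---|
| All CQP | $\theta$ fixed, $\tau=\Theta(n)$, $k\ge k_0(n,\tau,\theta)$ | $O(kJ)$, constant independent of $n$ | Theorem 1 |
| Strictly complementary CQP, including LP | $k\ge \frac C\theta\log\frac{n+\tau}{\theta(1-\theta)}$ | at most $2J+O(k)$, constant depending on the problem, $\tau,\theta$ | Theorem 2 |
| CQP with degenerate and nondegenerate indices, $n\ge3$ | $\theta\le\theta_0(n,\tau)$; or unique solution, $\theta<\frac23$, $\tau\ge\frac{n\theta}{2-3\theta}$ | $\Theta(k)$ for one late update from the worst admissible point, constants depending on $n,\tau,\theta$ | Theorems 1, 3 |
| A separable CQP, $n$ a multiple of $1001$ | central start, $\theta=0.99$, $\tau=\frac n{1001}$ | $\Theta(kJ)$, absolute constants | Theorem 4 |

The closest earlier work concerns local convergence. Ye and Anstreicher [16] proved quadratic convergence of a predictor-corrector method under strict complementarity. Monteiro and Wright [10] showed that a broad class of first-order IPMs cannot converge superlinearly without it. The limiting behavior of the directions in the degenerate case is studied in [9], and our Lemma 3 is a version of these known asymptotics.

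The slow phase that we find is related to the zigzagging of steepest descent [1] and to the jamming of constrained gradient methods [15]. Lower bounds such as [2, 12] concern growth with the dimension. To our knowledge, it has not been shown before that degeneracy can multiply the cost of late barrier updates by a factor that is unbounded in fixed dimension.

Section 2 recalls the algorithm. Section 3 studies the KF for large parameters and the directions for small $\mu$. Section 4 analyzes the exact step size, and Section 5 derives the complexity results. Section 6 treats the separable example, and Section 7 concludes.

We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients and scalar functions of vectors act componentwise. Throughout, $k=p+q$.

## 2 Preliminaries

Let $\mathcal A$ be the affine space of pairs $(x,s)$ that satisfy the equality constraints of (P) and (D) for some $y$. Its direction space is

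$$\mathcal L=\{(\Delta x,\Delta s):A\Delta x=0,\ \Delta s-Q\Delta x\in\operatorname{range}A^T\},$$

and $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$ on $\mathcal L$. A pair in $\mathcal A$ is *strictly feasible* if it is positive, and *optimal* if it is nonnegative with $xs=0$.

For a strictly feasible pair and $\mu>0$, put

$$v=\sqrt{\frac{xs}\mu},\qquad d_x=\frac{v\Delta x}x,\qquad d_s=\frac{v\Delta s}s.$$

For each $\mu$, every positive vector $v$ arises from a strictly feasible pair, called a weighted center (see [8]).

For each $h\in\mathbb R^n$, exactly one element of $\mathcal L$ satisfies $d_x+d_s=h$. We call it the *direction with right-hand side $h$*. It is linear in $h$, and

$$d_x^Td_s\ge0,\qquad\|d_x\|^2+\|d_s\|^2\le\|h\|^2.\tag{1}$$

The KF of [5] is

$$\psi(t)=\frac{t^2-1}2-\int_1^tF(\xi)\,d\xi,\qquad F(t)=\left(\frac{\coth t}{\coth1}\right)^p\exp\big(q\sinh^2(1)(\coth t-\coth1)\big).$$

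It satisfies $\psi(1)=\psi'(1)=0$ and tends to infinity at $0$ and at $\infty$. Put $\Psi(v)=\sum_i\psi(v_i)$ and $\delta=\frac12\|\nabla\Psi(v)\|$.

---

**Algorithm 1** The algorithm of [5] with exact line search.

**Input:** $\tau\ge1$, $\theta\in(0,1)$, $\varepsilon\in(0,1)$, $\mu=1$, and a strictly feasible pair with $\Psi(v)\le\tau$.

**while** $n\mu\ge\varepsilon$ **do** (outer iteration)

- $\mu:=(1-\theta)\mu$;
- **while** $\Psi(v)>\tau$ **do** (inner iteration)
  - compute the direction with right-hand side $-\nabla\Psi(v)=F(v)-v$;
  - choose $\alpha\in[0,1]$ minimizing the new value of $\Psi$, subject to strict feasibility;
  - $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$.

---

The restriction $\alpha\le1$ is the one made in [5]. If there are several minimizers, any one may be used. The number of outer iterations is

$$J=1+\left\lfloor\frac{\log(n/\varepsilon)}{-\log(1-\theta)}\right\rfloor.$$

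Let $K(\mu)$ be the largest number of inner iterations that can follow the update from $\mu$ to $(1-\theta)\mu$, over all strictly feasible pairs with $\Psi\le\tau$ before the update. This is the quantity that the usual analysis bounds.

We use one estimate from [5, Corollary 2]. If $\Psi\ge1$, then $\delta\ge\frac12$, and the default step size, which lies in $(0,1)$, decreases $\Psi$ by at least an absolute constant times

$$\frac{\delta}{k\left(2+\frac1q\log(4\delta+1)\right)^2}.$$

The exact step does at least as well. Writing $v_+$ for the new scaled vector, we therefore have an absolute constant $c_1>0$ such that

$$\Psi(v)-\Psi(v_+)\ge\frac{c_1\sqrt{2\delta}}k\ge\frac{c_1}k\qquad\text{whenever }\Psi(v)\ge1.\tag{2}$$

## 3 The steep KF and its properties

Define

$$\lambda(t)=-\frac{F'(t)}{F(t)}=\frac{2p}{\sinh2t}+\frac{q\sinh^21}{\sinh^2t},\qquad r(t)=\frac{\psi'(t)}t=1-\frac{F(t)}t.$$

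Both $F$ and $\lambda$ are positive and decreasing, and $F(1)=1$. Hence $r$ is increasing, $r(1)=0$ and $r<1$. Also, $\psi''=1+\lambda F$ is decreasing and greater than $1$, with $\psi''(1)\le2k$.

**Lemma 1.** *We have*

$$F(t)\ge\exp\big(k(1-t)/2\big),\qquad 0<t\le1,\tag{3}$$

$$F(t)\le\exp\big(-k\min\{t-1,1\}/14\big),\qquad t\ge1,\tag{4}$$

$$F(t)\le\exp\big(2k(t'-t)\big)F(t'),\qquad0.9\le t\le t'.\tag{5}$$

*Proof.* Direct evaluation gives $\lambda(1)\ge k/2$, $\lambda(2)\ge k/14$ and $\lambda(0.9)\le2k$. Integrate $(\log F)'=-\lambda$ and use the monotonicity of $\lambda$ and $F$. □

Thus, for large $k$, the KF resembles $(t^2-1)/2$ with a wall at $t=1$.

**Lemma 2.** *Fix $M\ge2$. For sufficiently large $k$, with constants depending only on $M$, the following hold.*

1. *If $t\le M$, then $\psi(t)\ge\frac{t^2-1}2-O(1/k)$.*
2. *If $\psi(t)\le M$, then $t\ge1-O(k^{-1/2})$.*
3. *If $t\le M$ and $F(t)\le M$, then $t\ge1-O(1/k)$ and $\psi(t)=\frac{t^2-1}2+O(1/k)$.*
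4. *If $F(t)\ge1/M$, then $t\le1+O(1/k)$. If $t\ge1+1/M$, then $F(t)=O(1/k)$.*

*Proof.* Inequality (4) gives item 4 and $\int_1^MF=O(1/k)$, hence item 1. On $(0,1]$ we have $\psi''\ge k/2$, so $\psi(t)\ge k(1-t)^2/4$, which gives item 2. If $t<1$ and $F(t)\le M$, then (3) gives $1-t=O(1/k)$, and so $\int_t^1F=O(1/k)$. Together with the bound on $\int_1^MF$, this proves item 3. □

Since $\psi'(t)<t$ and $\psi(t)\ge(t-1)^2/2$, we also have

$$\psi(t')-\psi(t)\le\frac{t'^2-t^2}2\quad(t\le t'),\qquad\|v\|^2\le2n+4\Psi(v).\tag{6}$$

Consequently, after an update,

$$\Psi\le\Psi_0:=\tau+\frac{\theta(n+2\tau)}{1-\theta}.$$

### 3.1 The directions near the optimal set

Let $B$ be the set of indices with $x_i>0$ in some optimal pair, and $N$ the set with $s_i>0$ in some optimal pair. The remaining indices are called *degenerate* and form the set $T$.

Two optimal pairs satisfy $0\le(x-x')^T(s-s')=-x^Ts'-x'^Ts$. Hence $B\cap N=\emptyset$, and averaging gives an optimal pair $(x^*,s^*)$ with $x_B^*>0$ and $s_N^*>0$. Strict complementarity means $T=\emptyset$. It always holds in LP [7].

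The next lemma is close to results in [9, 10, 16]. We prove the uniform form that we need.

**Lemma 3.** *Fix the problem and $R>1$. There is a function $\omega(\mu)$, tending to $0$ as $\mu\to0$, with the following properties for all $\mu\le1$ and all strictly feasible pairs with $e/R\le v\le Re$.*

1. *For the direction with right-hand side $-v$, the pair $(d_{x,i}/v_i,\ d_{s,i}/v_i)$ is entrywise within $\omega(\mu)$ of*
$$(0,-1)\ \text{ for } i\in B,\qquad(-1,0)\ \text{ for }i\in N,\qquad\left(-\tfrac12,-\tfrac12\right)\ \text{ for }i\in T.$$
2. *Suppose the optimal pair is unique. For the direction with right-hand side $e_j$, the pair $(d_x,d_s)$ is within $\omega(\mu)$ of $(0,e_j)$ if $j\in B$, and of $(e_j,0)$ if $j\in N$.*

*If $T=\emptyset$, one can take $\omega(\mu)=O(\mu)$.*

*Proof.* From $(x-x^*)^T(s-s^*)\ge0$ we get $x^Ts^*+s^Tx^*\le x^Ts=O(\mu)$. Thus $x_N$ and $s_B$ are $O(\mu)$, and so $x_B$ and $s_N$ are bounded away from zero. The same inequality with a fixed strictly feasible pair in place of $(x^*,s^*)$ shows that $z=(x,s)$ is bounded. All its limit points as $\mu\to0$ are optimal, so $\zeta:=\|x_T\|+\|s_T\|$ tends to zero uniformly. We prove both items with error $O(\mu+\zeta)$.

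Let $z'$ be the projection of $z$ onto the affine subspace of $\mathcal A$ given by $x_N=0$, $s_B=0$. Let $z''$ be its projection onto the smaller subspace where also $x_T=s_T=0$. These subspaces are fixed and contain $(x^*,s^*)$. Hence

$$z'-z=O(\mu),\qquad z''-z=O(\mu+\zeta).$$

Consider $(\Delta x,\Delta s)=\frac12(z'+z'')-z\in\mathcal L$. For $i\in B$, we have $\Delta s_i/s_i=-1$ and $\Delta x_i/x_i=O(\mu+\zeta)$. The case $i\in N$ is symmetric. For $i\in T$,

$$\frac{\Delta x_i}{x_i}=-\frac12+O\left(\frac\mu{x_i}\right)=-\frac12+O(s_i)=-\frac12+O(\zeta),$$

and likewise for $\Delta s_i/s_i$. So this element is the direction with a right-hand side $-v+O(\mu+\zeta)$. Item 1 follows from linearity and (1).

For item 2, we first show that the map $(\Delta x,\Delta s)\mapsto(\Delta s_B,\Delta x_N)$ on $\mathcal L$ is onto. Otherwise there is $(\xi,\xi')\ne0$, with $\xi$ supported on $B$ and $\xi'$ on $N$, such that $\xi^T\Delta s=\xi'^T\Delta x$ on $\mathcal L$. Testing with $(0,A^Ty)$ gives $A\xi=0$. Testing with $(\Delta x,Q\Delta x)$, where $A\Delta x=0$, gives $\xi'-Q\xi\in\operatorname{range}A^T$. Thus $(\xi,\xi')\in\mathcal L$, and $(x^*,s^*)+t(\xi,\xi')$ is optimal for small $t$. This contradicts uniqueness.

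Now let $j\in B$. Take a fixed element of $\mathcal L$ with $\Delta s_B=(e_j)_B$ and $\Delta x_N=0$, and multiply it by $s_j/v_j=O(\mu)$. Its scaled form is $(0,e_j)+O(\mu+\zeta)$, and (1) applies again. The case $j\in N$ is symmetric. □

## 4 An analysis of the exact step size

After a step of size $\alpha$, the squared components of the scaled vector are

$$w_i(\alpha)=(v_i+\alpha d_{x,i})(v_i+\alpha d_{s,i})=v_i^2\big(1-\alpha r(v_i)\big)+\alpha^2d_{x,i}d_{s,i}.\tag{7}$$

Their sum $W(\alpha)$ is convex by (1). Each $\sqrt{w_i(\alpha)}$ is concave on the feasible interval, being a geometric mean of affine functions. The exact step is positive, because the initial slope of $\Psi$ is $-2\delta^2$. If it is less than $1$, then

$$\sum_ir(v_{+,i})\,w_i'(\alpha)=0.\tag{8}$$

We first describe a step that ends with one coordinate at the wall.

**Lemma 4.** *Consider a sequence of inner iterations in fixed dimension along which $k\to\infty$, the vectors $d_x,d_s$ converge, and $v$ converges to a vector $\ge e$. Let $\bar w_i$ and $\bar W$ be the limits of the polynomials $w_i$ and $W$. Suppose there are an index $j$ and $\eta\in(0,1)$ such that*

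- *$\bar w_i(\alpha)>1$ for all $i$ and all $\alpha\in(0,\eta]$, except that $\bar w_j(\eta)=1$;*
- *$\bar w_j'(\eta)<0$ and $\bar W'(\eta)<0$.*

*Then the exact step tends to $\eta$, and $F(v_{+,j})\to\bar W'(\eta)/\bar w_j'(\eta)$.*

*Proof.* Every fixed $\alpha'\in(0,\eta)$ is eventually feasible. By Lemma 2, the corresponding value of $\Psi$ tends to $\frac12(\bar W(\alpha')-n)$. Thus $\Psi(v_+)$ is bounded, and $v_+\ge(1-o(1))e$. Let $\bar\alpha$ be a limit point of the exact steps.

If $\bar\alpha>\eta$, choose $\alpha'\in(\eta,\bar\alpha)$ with $\bar w_j(\alpha')<1$. Concavity gives $\sqrt{w_j(\alpha')}\ge\min\{v_j,v_{+,j}\}\ge1-o(1)$, a contradiction.

If $\bar\alpha<\eta$, choose $\alpha'\in(\bar\alpha,\eta)$. Since $\bar W$ is convex and $\bar W'(\eta)<0$, we have $\bar W(\alpha')<\bar W(\bar\alpha)$. By Lemma 2(1), this contradicts minimality.

So $\alpha\to\eta$, and (8) applies. It reads

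$$W'(\alpha)=\sum_i\frac{F(v_{+,i})}{v_{+,i}}\,w_i'(\alpha).$$

The terms with $i\ne j$ tend to zero, and $v_{+,j}\to1$. □

If this limiting value of $F$ lies in $(0,1)$, the method starts to zigzag. For $M\ge2$, call $v$ *$M$-jammed* if, for some index $j$,

$$\frac1M\le r(v_j)\le1-\frac1M,\qquad1+\frac1M\le v_i\le M\quad(i\ne j),\qquad\|v\|^2\ge n+2\tau+\frac1M.$$

**Lemma 5.** *For $n\ge2$ and $M\ge2$ there are $c_2>0$ and $k_0$, depending only on $n$ and $M$, with the following property. If $k\ge k_0$ and the inner loop reaches an $M$-jammed point, it performs at least $c_2k$ further iterations.*

*Proof.* Let $v$ be $2M$-jammed. Write $r=r(v_j)$ and $S=\sum_{i\ne j}v_i^2\ge1$. Let $r_+$ and $r_{++}$ be the values of $r(v_j)$ after one and two steps. By Lemma 2, $v_j=1+O(1/k)$ and $r(v_i)=1+O(1/k)$ for $i\ne j$. The direction is bounded by (1).

*First step.* The arithmetic-geometric mean inequality gives

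$$v_{+,j}\le v_j(1-\alpha r/2).\tag{9}$$

Since $\Psi(v_+)\le\Psi(v)=O(1)$, Lemma 2(2) gives $\alpha=O(k^{-1/2})$. Then (7) and (8) yield

$$r_+=-\frac Sr+O\left(\alpha+\frac1k\right).$$

In particular, $F(v_{+,j})$ is bounded. Lemma 2(3) and (9) now improve the estimate to $\alpha=O(1/k)$.

*Second step.* The direction is again bounded. By (1) and (7), for large $k$ a step of size $\alpha'$ gives

$$W(\alpha')\ge\|v_+\|^2+\alpha'\left(\frac Sr-S-O(1/k)\right)\ge\|v_+\|^2+\frac{\alpha'}{4M}.$$

On the other hand, $\Psi(v_+)=\frac12(\|v_+\|^2-n)+O(1/k)$, and the exact step does not increase $\Psi$. Lemma 2(1) therefore forces $\alpha'=O(1/k)$. Applying (8) again,

$$r_{++}=-\frac S{r_+}+O(1/k)=r+O(1/k).$$

Thus each step changes $v$ by $O(1/k)$, and the two steps together change $r(v_j)$ by $O(1/k)$. Starting from an $M$-jammed point, every second iterate therefore remains $2M$-jammed for at least $c_2k$ steps. By Lemma 2(1), $\Psi>\tau$ throughout these steps. □

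## 5 Iteration complexity

We begin with an upper bound. For large updates and sufficiently large $k$, it removes the factor $\sqrt n$ from the bound of [5].

**Theorem 1.** *There is an absolute constant $C$ such that, for $k\ge k_0(n,\tau,\theta)$, every CQP problem and every $\mu$ satisfy*

$$K(\mu)\le\left\lceil Ck\log\frac{\Psi_0}\tau\right\rceil.$$

*Proof.* It suffices to show that $\Psi(v_+)\le(1-\frac1{Ck})\Psi(v)$ whenever $1\le\Psi(v)\le\Psi_0$. If $\delta\ge\Psi_0^2$, this follows from (2).

Suppose $\delta<\Psi_0^2$, and let the $O$-constants depend on $n$ and $\Psi_0$. Then $v$, $g=\nabla\Psi(v)$ and $F(v)$ are bounded, so $v_i\ge1-O(1/k)$. Put $\tilde v=v-g/(100k)$. We claim that

$$\psi(\tilde v_i)\le\left(1-\frac1{100k}\right)\psi(v_i).\tag{10}$$

If $\tilde v_i$ lies between $v_i$ and $1$, this follows from convexity and $|g_i|\ge|v_i-1|$. That covers $v_i\ge1$, where $g_i\le2k(v_i-1)$. It also covers $1-1/k\le v_i<1$, where (5) gives $|g_i|\le7k(1-v_i)$.

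There remains the case $v_i<1-1/k$ and $\tilde v_i>1$. For $t\in[v_i,v_i+\frac1{2k}]$, inequalities (3) and (5) give $F(t)\ge\exp(1/4)$ and $F(t)\ge\exp(-1)|g_i|$. Hence

$$|\psi'(t)|\ge\big(1-\exp(-1/4)\big)F(t)\ge0.08|g_i|,$$

and so $\psi(v_i)\ge|g_i|/(25k)$. By (6), $\psi(\tilde v_i)\le2(\tilde v_i-1)\le|g_i|/(50k)$. This proves (10).

For large $k$, the trial step $\alpha=1/(50k)$ is feasible, and by (7) it leads to $\tilde v+O(k^{-2})$. By (5), $\psi'$ is bounded on the range concerned. Therefore

$$\Psi(v_+)\le\left(1-\frac1{100k}\right)\Psi(v)+O(k^{-2})\le\left(1-\frac1{200k}\right)\Psi(v).\qquad\square$$

Under strict complementarity, the dependence on $k$ disappears from the late updates.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold whenever*

$$k\ge\frac C\theta\log\frac{n+\tau}{\theta(1-\theta)}.\tag{11}$$

1. *If $T=\emptyset$, then $K(\mu)\le2+C'k\mu$ for $\mu\le1$, where $C'$ depends only on the problem, $\tau$ and $\theta$. Hence $K(\mu)\le2$ for small $\mu$, and Algorithm 1 performs at most $2J+C'k/\theta$ inner iterations.*
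2. *If $|T|=n$ and $\theta\le3/4$, then $K(\mu)\le2$ for all sufficiently small $\mu$.*

*Proof.* Let $v$ be the scaled vector before the update, and put $v'=v/\sqrt{1-\theta}$. Integrating $F-1$ over $[1-\frac\theta4,1-\frac\theta8]$ and using (3) and (11), we get

$$\psi(1-\theta/4)\ge\frac\theta8\big(\exp(k\theta/16)-1\big)>\tau.$$

So $v_i\ge1-\theta/4$, and $v_i'\ge1+\theta/8$. By (4), $F(v_i')\le\exp(-k\theta/112)$. By (6), Lemma 3 applies to $v'$ with $R$ independent of $k$. Put

$$\sigma=\omega\big((1-\theta)\mu\big)+\sqrt n\exp(-k\theta/112).$$

By linearity and (1), the ratios $\Delta x_i/x_i$ and $\Delta s_i/s_i$ of the search direction are within $\sigma$ of the values in Lemma 3(1). If $\sigma\le1$, a step $\alpha\in[0,1]$ therefore multiplies every product $x_is_i$ by a number within $3\sigma$ of $\phi(\alpha)$. Here $\phi(\alpha)=1-\alpha$ in case 1, and $\phi(\alpha)=(1-\alpha/2)^2$ in case 2.

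If $3\sigma\le\theta$, choose the trial step $\alpha\in[0,1]$ with $\phi(\alpha)=1-\theta+3\sigma$. It is strictly feasible, and the new squared components lie between $v_i^2$ and $(1+\frac{6\sigma}{1-\theta})v_i^2$. If $3\sigma>\theta$, the trial step $\alpha=0$ has the same property. By (6), after the first exact step,

$$\Psi\le\tau+\frac{3\sigma(2n+4\tau)}{1-\theta}.$$

Now (2) and (11) give

$$K(\mu)\le1+\left\lceil\frac{3k\sigma(2n+4\tau)}{c_1(1-\theta)}\right\rceil\le1+\left\lceil\frac12+C''k\,\omega\big((1-\theta)\mu\big)\right\rceil,$$

where $C''$ depends only on $n,\tau,\theta$. We have $\lceil\frac12+t\rceil\le1+2t$ for $t\ge0$, and $K(\mu)$ is an integer. Both bounds on $K(\mu)$ now follow from Lemma 3. Summing over $\mu=(1-\theta)^j$ gives the total count. □

For fixed $\theta$ and $\tau=O(n)$, condition (11) only requires $p+q$ to be a large enough multiple of $\log n$.

When both kinds of indices are present, the two factors $1-\alpha$ and $(1-\alpha/2)^2$ occur together. The degenerate coordinates then lag behind, and the attempt to correct the lag can jam.

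**Theorem 3.** *For $n\ge3$ and $\tau\ge1$ there is $\theta_0(n,\tau)\in(0,\frac12]$ with the following property. Suppose that $0<|T|<n$ and that either*

*(i) $\theta\le\theta_0(n,\tau)$; or*

*(ii) the optimal pair is unique, $\theta<\frac23$ and $\tau\ge\frac{n\theta}{2-3\theta}$.*

*Then there are $c_3,k_0,\mu_0>0$ such that $K(\mu)\ge c_3k$ for all $k\ge k_0$ and $\mu\le\mu_0$. The constant $c_3$ depends only on $n,\tau,\theta$.*

*Proof.* Number the indices so that $1\notin T$ and $2\in T$. Put

$$W_\tau=n+2\tau,\qquad\chi=\frac{(1-\theta/2)^2}{1-\theta}=1+\frac{\theta^2}{4(1-\theta)}.$$

We start from the weighted center with $v_i^2=\beta_i$, where

$$\beta_1=1,\qquad\beta_2\ge1,\qquad\beta_3=\dots=\beta_n>1,\qquad\sum_i\beta_i=W_\tau.$$

The value of $\beta_2$ is chosen below. By (6), $\Psi(v)\le\tau$. Let $a=\sum_{i\in T}\beta_i\in[1,W_\tau]$.

Take any sequence with $k\to\infty$ and $\mu\to0$. We show that, along a subsequence, the point reached after two inner iterations is $M$-jammed, with $M$ depending only on $n,\tau,\theta$. By Lemma 5, this proves the theorem.

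*First step.* After the update, $\Psi>\tau$ for large $k$, and $F(v)\to0$. By Lemma 3(1), the limiting polynomials are

$$\frac{\beta_i(1-\alpha)}{1-\theta}\quad(i\notin T),\qquad\frac{\beta_i(1-\alpha/2)^2}{1-\theta}\quad(i\in T).$$

Lemma 4 applies with $j=1$ and $\eta=\theta$. After the step, $v_i^2\to\hat\beta_i$, where $\hat\beta_i=\beta_i$ off $T$ and $\hat\beta_i=\chi\beta_i$ on $T$. Moreover,

$$F(v_1)\to f_1:=W_\tau-\frac{a\theta}2>2.$$

Since $\sum_i\hat\beta_i=W_\tau+(\chi-1)a>W_\tau$, the inner loop continues.

*Second step.* The right-hand side is $-v+f_1e_1+o(1)$. Pass to a subsequence on which $d_x$ and $d_s$ converge, and put $\pi_i=\lim d_{x,i}d_{s,i}$. The limiting polynomials are

$$\bar w_1(\alpha)=1+(f_1-1)\alpha+\pi_1\alpha^2,\qquad\bar w_i(\alpha)=\hat\beta_i(1-\alpha)+\pi_i\alpha^2\quad(i\ge2),$$

$$\bar W(\alpha)=W_\tau+(\chi-1)a-\left(\chi-1+\frac\theta2\right)a\alpha+\alpha^2\sum_i\pi_i.\tag{12}$$

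We verify the hypotheses of Lemma 4 with $j=2$, together with

$$f_2:=\frac{\bar W'(\eta)}{\bar w_2'(\eta)}\in(0,1),\qquad\bar W(\eta)>W_\tau.\tag{13}$$

In case (i), take $\beta_2=1$, so that $\beta_i=1+\frac{2\tau}{n-2}$ for $i\ge3$. By (1), the $\pi_i$ are bounded in terms of $n$ and $\tau$. Let $\eta$ be the first positive solution of $\bar w_2(\eta)=1$. As $\theta\to0$, with constants depending only on $n$ and $\tau$,

$$\eta=\frac{\theta^2}4+O(\theta^3),\qquad\bar w_2'(\eta)=-1+O(\theta^2),$$

$$\bar W'(\eta)=-\frac{a\theta}2+O(\theta^2),\qquad\bar W(\eta)=W_\tau+\frac{a\theta^2}4+O(\theta^3).$$

For small $\theta$ and $0<\alpha\le\eta$, we also have $\bar w_1(\alpha)\ge1+\alpha/2$ and $\bar w_i(\alpha)\ge1+\tau/n$ for $i\ge3$. So Lemma 4 applies and (13) holds for $\theta\le\theta_0(n,\tau)$.

In case (ii), the two parts of Lemma 3 give $\pi_i=0$ off $T$ and $\pi_i=\hat\beta_i/4$ on $T$. Then (12) becomes

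$$\bar W(\alpha)=W_\tau+\frac{a\chi}4(\eta^*-\alpha)^2,\qquad\eta^*=\frac{2\theta}{2-\theta}<1.$$

Note that $\chi(1-\eta^*/2)^2=1-\theta$. Choose $\eta\in(0,\eta^*)$, depending only on $n,\tau,\theta$, so close to $\eta^*$ that

$$\chi(1-\eta/2)^2<1,\qquad W_\tau\chi(\eta^*-\eta)<1.$$

Set $\beta_2=\chi^{-1}(1-\eta/2)^{-2}$. Then

$$0<\beta_2-1<\frac\theta{1-\theta}<\frac{2\theta}{2-3\theta}.$$

The assumption on $\tau$ now gives $\beta_i>1+\frac{2\theta}{2-3\theta}=\frac1{1-\eta^*}$ for $i\ge3$. Hence $\bar w_i>1$ on $(0,\eta]$ for all $i\ne2$. Finally,

$$\bar w_2(\alpha)=\frac{(1-\alpha/2)^2}{(1-\eta/2)^2},\qquad f_2=\frac{a\chi}2(\eta^*-\eta)\left(1-\frac\eta2\right)\in\left(0,\tfrac12\right).$$

So Lemma 4 applies and (13) holds in this case too.

After the second step, $r(v_2)\to1-f_2\in(0,1)$. The other coordinates have limits greater than $1$, and $\|v\|^2\to\bar W(\eta)>W_\tau$. The formulas above bound all these margins in terms of $n,\tau,\theta$. The point is therefore eventually $M$-jammed. □

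Combining the three theorems gives a dichotomy.

**Corollary 1.** *Fix a CQP problem with $n\ge3$, and fix $\tau,\theta$ so that (i) or (ii) of Theorem 3 holds. For all sufficiently large $p+q$,*

$$\limsup_{\mu\to0}K(\mu)\ \begin{cases}\le2,&\text{if }|T|\in\{0,n\},\\ =\Theta(p+q),&\text{if }0<|T|<n.\end{cases}$$

The case $|T|=n$ is the special one in which the only optimal pair is $x=s=0$.

## 6 A test problem

Theorem 3 concerns one update from an unfavorable point. We now show analytically that a run started on the central path can jam after every update. We use $\theta=0.99$, the value used in the experiments of [5], with a smaller threshold than theirs.

**Example 1.** For an integer $\ell\ge1$ and $n=1001\ell$, consider

$$\min\left\{\frac12\sum_{i\le\ell}x_i^2+\sum_{i>\ell}x_i\ :\ x\ge0\right\},\qquad x^0=s^0=e.$$

The optimal pair is unique, and $T=\{1,\dots,\ell\}$.

**Theorem 4.** *There are absolute constants $c_4,C,k_0>0$ with the following property. If $k\ge k_0$, $\theta=0.99$ and $\tau=\ell$, then every outer iteration of Algorithm 1 on Example 1 contains between $c_4k$ and $Ck$ inner iterations. The total is therefore $\Theta\big((p+q)\log\frac n\varepsilon\big)$.*

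*Proof.* By symmetry, the state consists of $u=v_1$ and $w=v_n^2$. Put $g=\psi'(u)$ and $r=r(\sqrt w)$. We have $d_{x,i}=d_{s,i}$ for $i\le\ell$ and $d_{s,i}=0$ for $i>\ell$. Thus every $\alpha\in[0,1]$ is feasible, and

$$u_+=u-\frac{\alpha g}2,\qquad w_+=w(1-\alpha r).$$

The inner loop runs while $\Phi:=\Psi/\ell=\psi(u)+1000\,\psi(\sqrt w)$ exceeds $1$. These dynamics do not depend on $\ell$, so the upper bound follows from (2) with $\ell=1$.

Since $\psi'$ and $r(\cdot)$ are increasing, $\Phi$ is convex along each step. Its derivative is

$$\frac{d\Phi}{d\alpha}=-\frac12\big(gg_++1000\,w\,rr_+\big).\tag{14}$$

Suppose that, before an update,

$$1\le u_0^2\le3.01,\qquad|w_0-1|\le k^{-1/2}.\tag{15}$$

This holds initially. We show that the inner loop takes at least $c_4k$ steps and restores (15).

For $t\ge1$, the subscript $t$ denotes values after $t$ steps, and $\alpha_t$ is the step taken from that point. All asymptotic estimates are uniform under (15), and $k$ is large. Since $\Phi$ stays bounded, Lemma 2 gives $w_t\ge1-o(1)$. It also gives $g_t=u_t+o(1)$ whenever $u_t\ge1.1$.

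*The first two steps.* After the update, $u=10u_0$, $w=100+o(1)$ and $r=1-o(1)$. The bound $w_1\ge1-o(1)$ shows that the first step is less than $1$, so (14) vanishes there. Hence $r_1$ is negative and bounded, and $w_1=1-O(1/k)$. The step is therefore $0.99+o(1)$, and

$$u_1=5.05u_0+o(1),\qquad1000\,r_1=-0.505u_0^2+o(1).$$

During the second step, the bracket in (14) is at least $u_1^2/2-0.505u_0^2-o(1)>0$. So $\alpha_1=1$, which gives

$$2.52\le u_2\le4.39,\qquad1.0005\le w_2\le1.0016,\qquad r_2=1-o(1),\qquad\Phi_2<10.$$

Since $\Phi$ decreases, $w_t\le1.021$ for all $t\ge2$.

*The zigzag.* For the moment, ignore the stopping test. Put $\gamma_t=r_t/g_t$, so that $\gamma_2=(1+o(1))/u_2$. By (14), a step with $\alpha_t<1$ and $g_tg_{t+1}\ne0$ satisfies

$$1000\,w_t\gamma_t\gamma_{t+1}=-1.\tag{16}$$

Let $t\ge2$ be even, with $1.6\le u_t\le u_2$ and $\gamma_t\ge\gamma_2$. Then $r_t\ge0.36$ and $w_t>1$. From $\alpha_tr_t=1-w_{t+1}/w_t$ we get $\alpha_t\le0.06$, so $u_{t+1}\ge0.97u_t$. Equation (16) gives

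$$-r_{t+1}=\frac{g_{t+1}}{1000\,w_t\gamma_t}=\frac{g_tg_{t+1}}{1000\,w_tr_t}\in[0.002,\,0.02].\tag{17}$$

In particular, $w_{t+1}<1$ and $w_{t+1}=1-O(1/k)$.

At the point $t+1$, consider the trial step $\frac12$. It gives $r_+=1-o(1)$ and $0<g_+\le0.76g_t$. By (17), the bracket in (14) equals

$$g_{t+1}\left(g_+-\frac{w_{t+1}r_+}{w_tr_t}\,g_t\right).$$

This is negative, because the fraction is at least $0.97$. By convexity, $\alpha_{t+1}<\frac12$, and hence $u_{t+2}>1.1$. Applying (16) twice gives

$$\gamma_{t+2}=\gamma_t\,\frac{w_t}{w_{t+1}}>\gamma_t.\tag{18}$$

By induction, these estimates hold as long as the even iterates satisfy $u_t\ge1.6$.

*The ratio $\gamma_t$ is nearly conserved at even iterates.* Let $E$ be an even index reached in this induction. Since $u_{t+1}\le(1-0.49\alpha_t)u_t$, we have

$$\sum_{t=2}^{E-1}\alpha_t\le\frac{\log(4.39/1.1)}{0.49}<2.83.$$

By (17), (18) and $w_E>1$,

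$$\log\frac{\gamma_E}{\gamma_2}=\log\frac{w_2}{w_E}+\sum_{\substack{3\le t<E\\ t\text{ odd}}}\log\frac{w_{t+1}}{w_t}\le0.002+0.02\cdot2.83<\log1.07.$$

If $u_E\le2.2$, it follows that $0<r_E\le0.94$. Then $F(\sqrt{w_E})\ge0.06$, and Lemma 2(4) gives $w_E=1+O(1/k)$.

*Counting the steps.* Throughout the zigzag, $|r_t|\ge0.002$. So a step joining two points with $w=1+O(1/k)$ has size $O(1/k)$.

The loop is finite and cannot stop while $u>2$. Hence it reaches a first even index $E$ with $u_E\le2.2$. The step leading to it has size $O(1/k)$, so

$$u_E\ge0.97\cdot2.2-O(1/k)>2.1.$$

From then on, as long as $u\ge1.6$, we have $w=1+O(1/k)$ and

$$\Phi=\frac{u^2-1}2+O(1/k),$$

while $u$ decreases by $O(1/k)$ per step. The loop therefore stops at $u^2=3+O(1/k)$, after at least $c_4k$ steps, and (15) holds again. □

**Remark 1.** The slowdown in Example 1 is caused by the exactness of the line search. Suppose that the first step after each update is replaced by $0.99/r(10)$. This is shorter than the exact step by only $O(1/k)$, and by convexity it still decreases $\Psi$. It gives $w=1$ exactly, so $w$ stays fixed for the rest of the inner loop. Each further exact step maps $u$ to $\max\{1,\,u/2+o(1)\}$. Since $u_1\le8.8$, every update then takes at most four inner iterations for large $k$.

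## 7 Concluding remarks

The bound of [5] does not distinguish LP from CQP, but for large $p+q$ the method with exact line search does. Under strict complementarity, $p+q$ contributes only an additive term to the iteration count. Without it, the product $(p+q)\log(n/\varepsilon)$ can be attained from a central starting point.

The lower bounds have limits. Theorem 3 treats a single update and does not cover all pairs $(\theta,\tau)$. Theorem 4 uses the symmetry of the example and the restriction $\alpha\le1$. Whether jamming recurs along typical runs on general degenerate problems remains open.

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959) 1–16.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018) 140–178.

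[3] Y.Q. Bai, M. El Ghami, C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004) 101–128.

[4] N. Boudjellal, H. Roumili, D. Benterki, *A primal-dual interior point algorithm for convex quadratic programming based on a new parametric kernel function*, Optimization **70** (2021) 1703–1724.

[5] Y. Bouhenache, W. Chikouche, I. Touil, S. Fathi-Hafshejani, *Complexity analysis of primal-dual interior-point methods for convex quadratic programming based on a new twice parameterized kernel function*, J. Math. Model. **12** (2024) 247–265.

[6] X. Cai, G. Wang, Z. Zhang, *Complexity analysis and numerical implementation of primal-dual interior-point methods for convex quadratic optimization based on a finite barrier*, Numer. Algorithms **62** (2013) 289–306.

[7] A.J. Goldman, A.W. Tucker, *Theory of linear programming*, in: Linear Inequalities and Related Systems, Princeton University Press, 1956, 53–97.

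[8] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[9] R.D.C. Monteiro, T. Tsuchiya, *Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem*, Math. Oper. Res. **21** (1996) 793–814.

[10] R.D.C. Monteiro, S.J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl. **3** (1994) 131–155.

[11] J. Peng, C. Roos, T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[12] M.J. Todd, Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res. **62** (1996) 233–252.

[13] I. Touil, W. Chikouche, *Primal-dual interior point methods for semidefinite programming based on a new type of kernel functions*, Filomat **34** (2020) 3957–3969.

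[14] G.Q. Wang, Y.Q. Bai, Y. Liu, M. Zhang, *A new primal-dual interior-point algorithm for convex quadratic optimization*, J. Shanghai Univ. **12** (2008) 189–196.

[15] P. Wolfe, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop. **16** (1972) 407–411.

[16] Y. Ye, K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*, Math. Program. **62** (1993) 537–551.
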